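# Online Markov Decoding: A Short Proof for Peek Search, and Sharper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Garg and Pichkhadze, which bounds the competitive ratio of Peek Search on ergodic Markov chain models of order $n$. When rewards are discounted from time zero instead of from the current step, the score of the algorithm's plan never decreases. The theorem follows from this fact by one summation, with the original constant, for every order and diameter, and for time-varying rewards. We also give short arguments that improve the deterministic guarantee for large latency and determine the optimal randomized ratio exactly.

## 1 Introduction

Hidden Markov models [1], conditional random fields [2] and their relatives are standard tools for labeling speech, text and genomes. In a model of order $n$, decoding $T$ observations amounts to choosing states that maximize

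$$\sum_{t=1}^{T} R_t(y_t\mid y_{t-n},\ldots,y_{t-1}),$$

where the observations determine the *rewards* $R_t$. The Viterbi algorithm [3] solves this problem exactly, but may have to read the whole input before it names a single state. An algorithm with *latency* $L$ must commit to $y_i$ having seen only $R_1,\ldots,R_{i+L}$.

Narasimhan, Viola and Shilman [4] studied the trade-off between latency and accuracy in first order models. Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko [5] obtained nearly optimal competitive ratios in the first order, fully connected case, under the name *benefit task systems*. To our knowledge, the discounting and resetting strategies considered here originate in their work. Garg and Pichkhadze [6] treated every order $n$ and diameter $\Delta$, with bounds governed by the *effective diameter* $D=\Delta+n-1$. Their main result [6, Theorem 1] is the guarantee for the discounted algorithm, Peek Search. We know of no later simplification of its proof.

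### Our contributions

Our main contribution is a simpler proof of that theorem. The proof in [6] is amortized. It compares each plan with two alternatives, keeping the previous plan and joining the optimal path, and mixes the two inequalities with weights $\gamma$ and $1-\gamma$. It then expands the rewards that were planned but never collected, and cancels them by telescoping over a padded input. This is done in three settings of increasing generality, and again for time-varying rewards.

We use the same two alternatives, but score all plans on a common clock. The first alternative then says only that a sequence is nondecreasing. This lets us compare the rewards actually collected directly with those of the optimal path. Uncollected rewards need no accounting, so the mixing and the telescoping both disappear. Monotonicity of this kind is familiar from the analysis of rollout algorithms [7].

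We also shorten and strengthen two companion results (Table 1). The proof of the main theorem does not depend on them.

**Table 1.** Competitive ratios, with $D=\Delta+n-1$.

| | Stated in [6] | This paper |
|---|---|---|
| Peek Search | $\frac{L+1}{L+1-D}\left(\frac{L+1}{D}\right)^{D/(L+1-D)}$ | same bound |
| Randomized Peek Search | $1+\frac{D}{L+1-D}$ | same bound |
| Peek Reset | $1+\frac{2D(D+1)}{L+1-8D}$ | $1+\frac{2D}{L+2-4D}$, with a new reset rule |
| Randomized lower bound | approaching $1+\frac nL$ | $1+\frac{D}{L+1-D}$, which is tight |

## 2 Overview of our results

A *path* $y$ starts from fixed initial states $y_{1-n},\ldots,y_0$ and follows allowed transitions in a finite state graph. We abbreviate its reward at time $t$ to $R_t(y)$. As in [6], rewards are nonnegative. They may vary arbitrarily with $t$, but do not change once revealed. For notational convenience, paths continue forever and $R_t=0$ for all integers $t\notin[1,T]$.

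Let $\hat y$ be the online path and $y^*$ an optimal path. Put

$$r_t=R_t(\hat y),\qquad r_t^*=R_t(y^*),\qquad ON=\sum_t r_t,\qquad OPT=\sum_t r_t^*.$$

The *competitive ratio* is $\rho=OPT/ON$. For a randomized algorithm, the input is fixed in advance and $ON$ is replaced by its expectation.

*Diameter* $\Delta$ means that a walk of $\Delta$ transitions leads from any state to any state. When states have self-loops, this is the same as "at most $\Delta$". The proof in [6] uses walks of exactly this length, and Appendix C shows that shorter walks alone would not suffice.

Let $P_i$ be the set of paths that agree with $\hat y$ before time $i$. For $i\le1$ this is the set of all paths. The order and the diameter enter our upper bounds only through the following *joining property*.

> **(J)** For every integer $i$ and every path $y$, some $z\in P_i$ has $R_t(z)=R_t(y)$ for all $t\ge i+D$.

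For $i\le 1$, take $z=y$. Otherwise, walk from $\hat y_{i-1}$ to $y_{i+\Delta-1}$ and then follow $y$. A reward at time $t\ge i+D$ involves only states from time $t-n\ge i+\Delta-1$ onward, which proves (J).

Section 3 contains the complete proof of the main theorem. Sections 4 and 5 treat the two resetting algorithms, and Section 6 gives the lower bound. The two proofs that are only sketched in the text appear in full in the supplementary material.

## 3 Peek Search

Fix a discount factor $\gamma\in(0,1)$. At each time $i\ge1$, Peek Search picks a *plan* $y\in P_i$ that maximizes

$$\sum_{j=0}^{L}\gamma^jR_{i+j}(y),\tag{1}$$

breaking ties arbitrarily, and outputs $\hat y_i=y_i$.

**Theorem 1** ([6, Theorem 1]). *Let $n,\Delta\ge1$ and $L\ge D$. Peek Search satisfies $ON\ge(\gamma^D-\gamma^{L+1})\,OPT$. In particular, for $\gamma=\left(\frac{D}{L+1}\right)^{1/(L+1-D)}$,*

$$\rho\ \le\ \frac{L+1}{L+1-D}\left(\frac{L+1}{D}\right)^{D/(L+1-D)}.$$

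*Proof.* For every integer $i$, define

$$F_i(y)=\sum_{t\le i+L}\gamma^tR_t(y),\qquad M_i=\max_{y\in P_i}F_i(y).$$

On $P_i$, the function $F_i$ is a constant plus $\gamma^i$ times (1), so the plan chosen at time $i$ attains $M_i$. That plan lies in $P_{i+1}$, and $F_i\le F_{i+1}$, so $M_i\le M_{i+1}$. The same holds for $i\le0$, where $P_i=P_{i+1}$.

For $i>T$ we have $M_i=\sum_t\gamma^tr_t$. Hence for every integer $i$, with $z\in P_i$ joining $y^*$ as in (J),

$$\sum_t\gamma^tr_t\ \ge\ M_i\ \ge\ F_i(z)\ \ge\ \sum_{t<i}\gamma^tr_t+\sum_{t=i+D}^{i+L}\gamma^tr^*_t .$$

Cancel the terms with $t<i$ and divide by $\gamma^i$:

$$\sum_{j\ge0}\gamma^jr_{i+j}\ \ge\ \sum_{j=D}^{L}\gamma^jr^*_{i+j}.\tag{2}$$

Summing over all integers $i$ gives

$$\frac{ON}{1-\gamma}\ \ge\ \frac{\gamma^D-\gamma^{L+1}}{1-\gamma}\,OPT .$$

For the stated $\gamma$, we have $\gamma^D-\gamma^{L+1}=\gamma^D\,\frac{L+1-D}{L+1}$, which gives the bound on $\rho$. ∎

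For fixed $D$ and growing $L$, the bound is $1+\Theta\big(\frac{\log L}{L+1-D}\big)$. The proof refers only to the rewards that were actually revealed, so it also covers the non-homogeneous and adaptive settings of [6].

Inequality (2) is stronger than the theorem, since it is a guarantee at every time. From any step onward, the discounted reward that Peek Search actually collects is at least that of the optimal path between $D$ and $L$ steps ahead.

## 4 Randomized Peek Search

This algorithm draws $\ell$ uniformly from $\{1,\ldots,L+1\}$ and cuts time into epochs $[i,i+L]$ with $i\equiv\ell\pmod{L+1}$. In each epoch, including the possibly partial first one, it follows a continuation of maximum undiscounted reward. We include the averaging argument of [6], which in our notation is the same summation as above.

**Theorem 2** ([6, Theorem 3]). *For $L\ge D$, Randomized Peek Search has $\rho\le1+\frac{D}{L+1-D}$.*

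*Proof.* By (J), each epoch satisfies $\sum_{j=0}^Lr_{i+j}\ge\sum_{j=D}^Lr^*_{i+j}$. Every integer $i$ starts an epoch for exactly one $\ell$. Summing over all epochs and all $\ell$ gives $(L+1)\,\mathbb E[ON]\ge(L+1-D)\,OPT$. ∎

## 5 Peek Reset

Peek Reset [6] is deterministic. It ends each phase at a cheap time in the second half of the visible window, where the cost of a time is the largest reward available then. However, a reset can forfeit $D$ consecutive rewards, and this rule inspects only the first. Appendix C shows that its ratio is unbounded already for $D=2$.

We keep the phase structure and measure cost by the *prefix optimum*

$$W_t=\max_y\sum_{v\le t}R_v(y).$$

This is the counterpart of the work function of task systems [8]. It is nondecreasing and equals $OPT$ for $t\ge T$. The forward pass of the Viterbi algorithm computes it as soon as $R_t$ is visible.

Let $m=\lfloor (L+1)/(2D)\rfloor$ and $s_0=0$. Phase $k$ begins at time $s_k+1$ and has two steps.

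1. Split the visible interval $I_k=(s_k+mD,\ s_k+2mD]$ into $m$ blocks of the form $(s,s+D]$. Let $s_{k+1}$ be the left endpoint of a block that minimizes $W_{s+D}-W_s$.
2. Follow a continuation of maximum undiscounted reward on $(s_k,s_{k+1}]$.

**Theorem 3.** *For $L\ge4D-1$, Peek Reset with this rule has*

$$\rho\ \le\ 1+\frac1{m-1}\ \le\ 1+\frac{2D}{L+2-4D}.$$

*Proof (sketch; see Appendix A).* Each reset loses at most the growth of $W$ on the chosen block. This is at most a $1/m$ fraction of its growth on $I_k$, and the intervals $I_k$ are disjoint. ∎

This improves on the bound stated in [6, Theorem 4] throughout its range $L\ge8D$, and makes the dependence on $D$ linear instead of quadratic.

## 6 Lower Bounds

The lower bounds in [6] use prismatic polytopes. We use the de Bruijn graph [9] instead. On this graph a decoder writes one letter per step, and a reward of order $n$ is any function of the last $D+1$ letters. The two parameters $n$ and $\Delta$ thus merge into one.

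**Theorem 4.** *Let $n,\Delta\ge1$. On time-varying models of order $n$ and diameter $\Delta$, every deterministic or randomized algorithm with latency $L\ge D$ has worst-case ratio at least $1+\frac{D}{L+1-D}$. For $L<D$, no finite ratio is possible.*

*Proof (sketch; see Appendix B).* We reward $D+1$ consecutive copies of a letter, provided the letter belongs to a rapidly shrinking random set. One letter stays in the set throughout. A letter chosen online almost never stays for more than $L+1$ steps, and the first $D$ of these pay nothing. ∎

Randomized Peek Search is therefore exactly optimal for all $n$, $\Delta$ and $L\ge D$. By Theorem 3, the optimal deterministic ratio is $1+\Theta(D/L)$ for $L\ge 8D$, with absolute constants.

Theorem 4 implies the randomized lower bounds of [6, Theorem 6], which are below $1+n/L$. For $D\ge2$ it also implies the deterministic bound of [6, Theorem 5], which is below $1+D/(L-1)$ when $L\ge D$. For $D=1$, their deterministic bound $1+\frac1L+\frac1{L^2+1}$ is stronger than ours, and we do not reprove it. Their constructions also use far fewer states.

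## References

[1] L. R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 77(2), 1989.

[2] J. Lafferty, A. McCallum and F. Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.

[3] A. J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13(2), 1967.

[4] M. Narasimhan, P. Viola and M. Shilman. Online decoding of Markov models under latency constraints. *ICML*, 2006.

[5] T. S. Jayram, T. Kimbrel, R. Krauthgamer, B. Schieber and M. Sviridenko. Online server allocation in a server farm via benefit task systems. *STOC*, 2001.

[6] V. K. Garg and T. Pichkhadze. Online Markov decoding: lower bounds and near-optimal approximation algorithms. *NeurIPS*, 2019. arXiv:1810.07301.

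[7] D. P. Bertsekas, J. N. Tsitsiklis and C. Wu. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 3, 1997.

[8] A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

[9] N. G. de Bruijn. A combinatorial problem. *Proc. Koninklijke Nederlandse Akademie van Wetenschappen*, 49, 1946.

[10] A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

# Supplementary Material

## A Peek Reset

*Proof of Theorem 3.* The hypothesis gives $m\ge2$. Since $2mD\le L+1$, phase $k$ uses only rewards visible at time $s_k+1$.

Phase $0$ earns $W_{s_1}$. For $k\ge1$, take a path that attains $W_{s_{k+1}}$. It earns at most $W_{s_k+D}$ up to time $s_k+D$. By (J) with $i=s_k+1$, the algorithm can match all its later rewards. So phase $k$ earns at least $W_{s_{k+1}}-W_{s_k+D}$.

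Choose $N$ with $s_N\ge T$ and add up phases $0,\ldots,N-1$:

$$ON\ \ge\ OPT-\sum_{k=1}^{N-1}\big(W_{s_k+D}-W_{s_k}\big).$$

By the choice of $s_k$, the $k$th term is at most $1/m$ times the growth of $W$ on $I_{k-1}$. These intervals are disjoint because $s_k\ge s_{k-1}+mD$, and the total growth of $W$ is $OPT$. Hence $ON\ge(1-1/m)\,OPT$. The second bound follows from $m\ge(L+2-2D)/(2D)$. ∎

## B Lower Bounds

*Proof of Theorem 4.* We average over a random input, following [10]. Fix $T>D$, and call the elements of $A=\{1,\ldots,T^2\}^T$ *letters*. The states are the words in $A^\Delta$. A transition deletes the first letter and appends any letter, so the diameter is $\Delta$. If $x_t$ is the letter appended at time $t$, then the states $y_{t-n},\ldots,y_t$ record exactly $x_{t-D},\ldots,x_t$.

Draw $q\in A$ uniformly. A letter is *alive at time* $t\le T$ if its first $t$ coordinates agree with those of $q$. For $D<t\le T$, set $R_t=1$ if $x_{t-D}=\cdots=x_t$ and this letter is alive at time $t$. All other rewards are zero. Repeating $q$ gives $OPT=T-D$.

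The online letter $x_i$ depends only on the algorithm's coins and the first $i+L$ coordinates of $q$. So if $i+L+1\le T$, it is alive at time $i+L+1$ with probability at most $1/T^2$. With probability at least $1-1/T$, this happens for no $i$.

On that event, consider a maximal run of equal letters in $x_1,\ldots,x_T$, starting at time $i$ and of length $b$. Put $h=\min\{b,L+1\}$. The run is rewarded only at times in $[i+D,\ i+h-1]$, so it earns at most

$$\max\{h-D,0\}\ \le\ ch\ \le\ cb,\qquad\text{where } c=\max\Big\{1-\frac{D}{L+1},\,0\Big\}.$$

Summing over runs gives $ON\le cT$ on this event. Since $ON\le T$ always, $\mathbb E[ON]\le cT+1$. The same bound holds for some fixed $q$, with the expectation over the coins alone. On that input $\rho\ge(T-D)/(cT+1)$. Letting $T\to\infty$ proves both claims. ∎

## C Two examples

Both examples survive adding a small positive constant to every reward.

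**The meaning of diameter.** Take three states $a,b,c$ with all transitions except self-loops, so that each state is one step from every other. Let $n=L=1$, $T=3$, $y_0=c$ and $R_1=R_2=0$. By symmetry, suppose a deterministic algorithm outputs $\hat y_1=a$. Let $R_3$ be $1$ if $y_2=a$ and $0$ otherwise. Then $ON=0$, while a path with $y_1=b$ and $y_2=a$ earns $1$. So Theorem 1 would be false if $\Delta$ only bounded the distance between distinct states.

**The original reset rule.** In [6], a phase that starts at time $1$ selects a time $\tau\in[L/2+2,\,L+1]$ minimizing $\max_yR_\tau(y)$. It then maximizes the reward on $[1,\tau-1]$.

Take $n=2$, an even $L\ge2$, and two states $a,b$ with all transitions allowed, so that $D=2$. Let $T=L+2$ and

$$R_t=\mathbf 1[y_t=a]\quad(1\le t\le L),\qquad R_{L+1}=0,\qquad R_{L+2}=B\cdot\mathbf 1[y_L=b].$$

The rule selects $\tau=L+1$ and stays at $a$ through time $L$. Hence $ON=L$, while $OPT\ge B$, and $B$ is arbitrary.
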